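\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}

\title{A Short Proof of an Error Bound for\\ Robust Bayesian Multiple Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding among $M$ hypotheses from $n$ observations on a finite alphabet $\X$, when each hypothesis distribution is specified only up to an error in variational distance. Af\c{s}er introduced a nearest neighbor test for this problem and bounded its error probability with the method of types and a Lagrange multiplier calculation. We prove his theorem with one chain of elementary inequalities, by applying Chernoff's classical argument directly to the acceptance regions of the test. The proof is self-contained, counts no types and solves no optimization problem. It also removes the factor $(n+1)^{|\X|-1}$ from the bound and applies to dependent observations. An example shows that the resulting conditional error bound can hold with equality for every $n$.
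\end{abstract}

\section{Introduction}

In applications of multiple hypothesis testing (MHT), the detector seldom has the exact distributions of its observations. A classifier, for example, works with estimates formed from training data \cite{AfserClass}, and a fixed point device works with quantized probabilities \cite{Afser}. One then needs an error bound that can be evaluated from these nominal distributions and remains valid for the true ones.

For known distributions, Bayesian MHT is well understood. Chernoff \cite{Chernoff} found the error exponent for two hypotheses, and Hellman and Raviv \cite{Hellman} studied the corresponding error bounds for two or more hypotheses. Leang and Johnson \cite{Leang} showed that the exponent for $M$ hypotheses is the smallest pairwise Chernoff information. A recent statement of the finite-length pairwise bound can be found in \cite[Lemma E.1]{Balsubramani}.

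For uncertain distributions, Huber \cite{Huber} constructed minimax binary tests, and Devroye, Gy\"orfi and Lugosi \cite{Devroye} gave a robust test for multiple hypotheses. Boroumand and Guill\'en i F\`abregas \cite[Theorem 1]{Boroumand} used Sanov's theorem and duality to express the exponents of a mismatched binary likelihood ratio test in Chernoff form. Af\c{s}er \cite{Afser} proposed to move each nominal distribution towards the uniform one and then apply the nearest neighbor rule. His main theorem bounds the error probability of this test at every length. The only proof of it that we know is the original, type-based one.

In this paper we give a shorter proof of a stronger bound. The test and its exponent are due to Af\c{s}er, as is the pointwise inequality \eqref{eq:dom}, which appears in his proof of \cite[Proposition 3]{Afser}. The equivalence of minimum divergence and maximum likelihood is standard \cite[Chapter 11]{Cover}, and bounding the smaller of two likelihoods by their weighted geometric mean is the classical device behind \cite{Chernoff,Hellman}. Our contribution is the observation that these facts alone give the theorem, so that the type-based analysis can be omitted. We prove each fact that we use.

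Section 2 fixes the notation and describes the test. Section 3 recalls the existing analysis and gives the new proof. In Section 4 we recover the bound for an individual type, which the new proof does not need but which has its own interest. Section 5 contains closing comments.

\section{Preliminaries}

\subsection{Notation}
The alphabet $\X$ is finite, logarithms have base $2$, and we put $\log 0=-\infty$ and $2^{-\infty}=0$. For a distribution $P$ on $\X$ and a vector $\vec x=[x_1,\dots,x_n]\in\X^n$, we write $P(\vec x)=\prod_{t=1}^n P(x_t)$. The type $P_{\vec x}$ is the empirical distribution of $\vec x$, so the symbol $a$ occurs $nP_{\vec x}(a)$ times in $\vec x$.

\subsection{Statistical distances}
The variational distance, the KL divergence and the Chernoff information of two distributions on $\X$ are
\begin{align}
V(P,Q)&=\frac12\sum_{a\in\X}|P(a)-Q(a)|,\\
D(P\|Q)&=\sum_{a:\,P(a)>0}P(a)\bigl(\log P(a)-\log Q(a)\bigr),\\
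C(P,Q)&=-\log\inf_{0<\lambda<1}\sum_{a\in\X}P(a)^\lambda Q(a)^{1-\lambda}. \label{eq:C}
\end{align}
The last two may be infinite. Definition \eqref{eq:C} is the usual one, written on the open interval to avoid the expression $0^0$.

\subsection{Problem statement}
There are $M\ge2$ hypotheses $\Hyp_1,\dots,\Hyp_M$ with priors $P(\Hyp_i)$. Under $\Hyp_i$, the entries of the observed vector $\vec X$ are drawn independently from an unknown distribution $P_i$. We are given nominal distributions $Q_i$ and numbers $\epsilon_i\ge0$ such that
\begin{align}
V(P_i,Q_i)\le\epsilon_i,\qquad i=1,\dots,M.
\end{align}
The test of \cite{Afser} forms the distributions
\begin{align}
\bar P_i(a)=\frac{Q_i(a)+\epsilon_i}{c_i},\qquad c_i=1+|\X|\epsilon_i,
\end{align}
and applies the rule
\begin{align}
\text{accept }\Hyp_j,\qquad j\in\underset{1\le k\le M}{\operatorname{argmin}}\ D(P_{\vec x}\|\bar P_k), \label{eq:test}
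\end{align}
with ties broken arbitrarily. If $\Omega_j\subseteq\X^n$ is the set on which $\Hyp_j$ is accepted, the conditional and average error probabilities are
\begin{align}
P(e|\Hyp_i)=\sum_{j\ne i}\ \sum_{\vec x\in\Omega_j}P_i(\vec x),\qquad
P(e)=\sum_{i=1}^M P(\Hyp_i)P(e|\Hyp_i).
\end{align}
We also put $\epsilon=\max_i\epsilon_i$ and $\bar C=\min_{i\ne j}C(\bar P_i,\bar P_j)$.

\section{Error probability of the robust test}

Af\c{s}er's theorem \cite[Theorem 1]{Afser} states that the rule \eqref{eq:test} satisfies
\begin{align}
P(e)\le 2^{-n\left(\bar C-\log(1+|\X|\epsilon)-\frac{(|\X|-1)\log(n+1)}{n}-\frac{\log M}{n}\right)}. \label{eq:old}
\end{align}
We outline his argument for comparison only, and then give ours.

\subsection{Type-based analysis}
The proof in \cite{Afser} divides $\X^n$ into type classes and has four stages. First, $P_i(\vec x)$ is bounded in terms of the entropy of $P_{\vec x}$ and its divergence from $\bar P_i$. Second, an estimate of the size of a type class is used to bound the error on that class, which brings in the quantity
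\begin{align}
E(T)=\min_{i\ne j}\max\{D(T\|\bar P_i),D(T\|\bar P_j)\} \label{eq:E}
\end{align}
for the type $T$. Third, this quantity is minimized with Lagrange multipliers, and its value at the minimizer is identified with $\bar C$ through a characterization of the Chernoff information taken from \cite{Cover}. Fourth, the worst contribution is multiplied by a bound on the number of types.

\subsection{Proposed analysis}
We sum over each acceptance region as a whole.

\begin{theorem}\label{thm:main}
For every $n\ge1$ and every $i$, the rule \eqref{eq:test} satisfies
\begin{align}
P(e|\Hyp_i)\le(1+|\X|\epsilon_i)^n\sum_{j\ne i}2^{-nC(\bar P_i,\bar P_j)}. \label{eq:cond}
\end{align}
Consequently, for any priors,
\begin{align}
P(e)\le(M-1)\,2^{-n\left(\bar C-\log(1+|\X|\epsilon)\right)}, \label{eq:new}
\end{align}
and in particular \eqref{eq:old} holds.
\end{theorem}

\begin{proof}
The differences $P_i(a)-Q_i(a)$ sum to zero, so the positive ones sum to $V(P_i,Q_i)\le\epsilon_i$. Hence
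\begin{align}
P_i(a)\le Q_i(a)+\epsilon_i=c_i\bar P_i(a),\qquad a\in\X. \label{eq:dom}
\end{align}
By the definitions of $D$ and $P_{\vec x}$,
\begin{align}
nD(P_{\vec x}\|\bar P_k)=\sum_{t=1}^n\log P_{\vec x}(x_t)-\log\bar P_k(\vec x). \label{eq:ml}
\end{align}
The sum over $t$ is finite and does not depend on $k$, so $\bar P_i(\vec x)\le\bar P_j(\vec x)$ for all $\vec x\in\Omega_j$. Therefore, for $0<\lambda<1$,
\begin{align}
\sum_{\vec x\in\Omega_j}P_i(\vec x)
\le c_i^n\sum_{\vec x\in\Omega_j}\bar P_i(\vec x)
\le c_i^n\sum_{\vec x\in\X^n}\bar P_i(\vec x)^\lambda\bar P_j(\vec x)^{1-\lambda}
=c_i^n\Bigl(\sum_{a\in\X}\bar P_i(a)^\lambda\bar P_j(a)^{1-\lambda}\Bigr)^{n}. \label{eq:chain}
\end{align}
By \eqref{eq:C}, the infimum of the right side over $\lambda$ is $c_i^n2^{-nC(\bar P_i,\bar P_j)}$. Summing over $j\ne i$ gives \eqref{eq:cond}, and averaging over the priors gives \eqref{eq:new}. Since $M-1\le M(n+1)^{|\X|-1}$, \eqref{eq:old} follows.
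\end{proof}

Two features of \eqref{eq:chain} account for the saving. The sum over $\X^n$ factors, so we need neither the size nor the number of the type classes. The factor that results is the one in the definition of $C$, so no minimizer has to be found or identified. Ties, zero probabilities and infinite divergences require no separate treatment.

We note three consequences of the theorem and its proof.

\medskip
\textit{i)} The bound \eqref{eq:new} improves \eqref{eq:old} by the factor $\frac{M}{M-1}(n+1)^{|\X|-1}$. For $\epsilon=0$ it reduces to the classical pairwise Chernoff bound for the maximum likelihood test.

\medskip
\textit{ii)} The term $\log(1+|\X|\epsilon)$ cannot be reduced in general. Take $M=2$, $|\X|\ge2$, $\epsilon_1=\epsilon\in(0,1)$ and $\epsilon_2=0$. Let $P_2=Q_2$ be the point mass at a symbol $b$. Choose $Q_1$ with $Q_1(b)=q<1-\epsilon$, and obtain $P_1$ from $Q_1$ by moving mass $\epsilon$ from the other symbols to $b$. Then $\bar P_1$ has full support and $\bar P_2=P_2$, so $\Omega_2$ consists of the single vector $[b,\dots,b]$. Moreover, $2^{-\bar C}=\inf_{0<\lambda<1}\bar P_1(b)^\lambda=\bar P_1(b)$. Thus, for every $n$,
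\begin{align}
P(e|\Hyp_1)=(q+\epsilon)^n=(1+|\X|\epsilon)^n\,2^{-n\bar C},\qquad P(e|\Hyp_2)=0.
\end{align}
Equality holds in \eqref{eq:cond} for $i=1$, and $P(e)$ is exactly $P(\Hyp_1)$ times the right side of \eqref{eq:new}.

\medskip
\textit{iii)} The observations need not be independent or identically distributed. Suppose that, under $\Hyp_i$, the conditional distribution of each $X_t$ given the past is within variational distance $\epsilon_i$ of $Q_i$. Each of these conditional distributions obeys \eqref{eq:dom}, and multiplying gives $\Pr(\vec X=\vec x\,|\,\Hyp_i)\le c_i^n\bar P_i(\vec x)$. The chain \eqref{eq:chain} uses nothing else about the true distribution, so Theorem \ref{thm:main} holds unchanged. Hypotheses of this conditional form are also treated by Juditsky and Nemirovski \cite{Juditsky}.

\section{Application: the error on a given type}

A second aim of \cite{Afser} is to bound the contribution of each type to $P(e)$, with a view to tests that may reject unreliable observations. Relations \eqref{eq:dom} and \eqref{eq:ml} give this as well, again without counting. We prove the following statement in the Appendix.

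\begin{proposition}\label{prop:type}
For every type $T$ of length $n$, the quantity \eqref{eq:E} satisfies $E(T)\ge\bar C$, and
\begin{align}
\Pr(\text{the test errs and }P_{\vec X}=T)\le 2^{-n\left(E(T)-\log(1+|\X|\epsilon)\right)}. \label{eq:type}
\end{align}
\end{proposition}

Inequality \eqref{eq:type} contains \cite[Proposition 1]{Afser} and its robust version, with a factor $M$ removed. The inequality $E(T)\ge\bar C$ corresponds to \cite[Proposition 2]{Afser}, where the minimum over types is stated to equal the Chernoff information. At a fixed length this equality can fail. For instance, if $n=1$, $\epsilon=0$, $P_1=[3/4,1/4]$ and $P_2=[1/4,3/4]$, then $E(T)=2$ for both types, while $\bar C=\log(2/\sqrt3)$. This does not affect the derivation of \eqref{eq:old} in \cite{Afser}, which needs only the inequality.

\section{Concluding remarks}

We have derived Af\c{s}er's error bound from two properties of his test: it is the maximum likelihood rule for $\bar P_1,\dots,\bar P_M$, and $c_i\bar P_i$ dominates every distribution allowed under $\Hyp_i$. The argument removes the polynomial factor and the independence assumption, and the example in Section 3.2 shows that the exponent can be exact.

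The same chain applies, with integrals in place of sums, to the maximum likelihood rule for any densities $\bar p_i$ such that the true densities satisfy $p_i\le c_i\bar p_i$. A variational ball of positive radius around a density on the real line has no such integrable upper bound, so that case still calls for a different test, such as the one in \cite{Devroye}.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:type}}
Fix $i$, and let $\vec x$ have type $T$ and lie in $\Omega_j$ for some $j\ne i$. Then $D(T\|\bar P_i)\ge D(T\|\bar P_j)$, and hence $D(T\|\bar P_i)\ge E(T)$. By \eqref{eq:dom} and \eqref{eq:ml},
\begin{align*}
P_i(\vec x)\le c_i^n\bar P_i(\vec x)=c_i^n\,2^{-nD(T\|\bar P_i)}\,T(\vec x)\le(1+|\X|\epsilon)^n\,2^{-nE(T)}\,T(\vec x).
\end{align*}
The numbers $T(\vec x)$ add up to $1$ over $\X^n$. Summing over the vectors in question and averaging over the priors therefore gives \eqref{eq:type}.

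For the remaining claim, fix $i\ne j$ and $0<\lambda<1$. If both divergences below are finite, the concavity of the logarithm gives
\begin{align*}
\max\{D(T\|\bar P_i),D(T\|\bar P_j)\}
&\ge\lambda D(T\|\bar P_i)+(1-\lambda)D(T\|\bar P_j)\\
&=-\sum_{a:\,T(a)>0}T(a)\log\frac{\bar P_i(a)^\lambda\bar P_j(a)^{1-\lambda}}{T(a)}\\
&\ge-\log\sum_{a\in\X}\bar P_i(a)^\lambda\bar P_j(a)^{1-\lambda}.
\end{align*}
Taking the supremum over $\lambda$ shows that the maximum is at least $C(\bar P_i,\bar P_j)$. This is also true when one of the divergences is infinite. Minimizing over $i\ne j$ gives $E(T)\ge\bar C$. \qed

\end{document}
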